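# The Computational Limit of PAC-Bayesian Domain Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The domain adaptation bound of Germain, Habrard, Laviolette and Morvant adds the voters' target disagreement to their source joint error, the latter weighted by a density ratio. The natural way to improve it is to lower this weight to any value $B$ for which the bound still holds. We determine exactly how much of this improvement an efficient learner can obtain, assuming that supervised learning over the voters is easy. Let $\beta$ bound the ratio of the marginal densities. For $B\ge\beta$, the bound is convex in the posterior. For every $B<\beta$, the best efficient guarantee on the target risk is $2\beta/(\beta+B)$ times the minimum of the bound, and $(3\beta-B)/(\beta+B)$ times this minimum for Gibbs classifiers. Beating either factor takes exponentially many calls to a supervised learner, and doing so in polynomial time would give $\mathrm{NP}=\mathrm{RP}$. On some tasks the minimizer of the improved bound makes no target error, while no efficient learner does noticeably better than a coin. We also show that, among the original $\beta_q$-bounds with $q>1$, only the one with $q=\infty$ can be minimized efficiently.

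## 1. Introduction

A physician who moves to a new hospital brings her experience along, and she sees many new patients before learning whether her diagnoses were right. *Unsupervised domain adaptation* models this situation: the learner has labeled data from a source domain, but only unlabeled data from the target domain on which it is judged. A bound on the target risk then serves both as a certificate and as a training objective. Tightening the bound improves the certificate, but it may make the objective impossible to minimize. We locate the point where this happens for the PAC-Bayesian bound of Germain et al. [1, 2].

### 1.1. Approaches to Tighten Domain Adaptation Bounds

Divergences between densities are often huge, so it is usual to replace them by quantities that only see the hypothesis class. This idea underlies the $\mathcal H\Delta\mathcal H$-divergence [3], the discrepancy [4], the weight ratio [5] and the transfer exponent [6]. The algorithm DALC of [1] moves in the same direction by treating the density ratio in its bound as a tunable weight.

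Computational obstacles are known for testing the discrepancy [7] and for testable learning under distribution shift [8, 9]. They concern classes, such as halfspaces, for which agnostic supervised learning is already hard. We are not aware of an earlier computational lower bound, or an optimal approximation factor, for the bound of [1].

### 1.2. A Computational Standpoint

To isolate the cost of adaptation, we give the learner an oracle for empirical risk minimization (ERM). Take any weight $B\le\beta$ for which the bound holds. The table gives the best guarantee on the target risk, as a multiple of the minimum of the bound. With unlimited computation, the factor $1$ is attainable from polynomially many examples.

| Output of the efficient learner | $B=\beta$ | $B<\beta<\infty$ | $\beta=\infty$ |
|---|---|---|---|
| Any randomized classifier | $1$ | $2\beta/(\beta+B)$ | $2$ |
| Gibbs classifier | $1$ | $(3\beta-B)/(\beta+B)$ | $3$ |

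The first row is attained by training with the density ratio $\beta$ as the weight, and using $B$ only in the voting rule. In the worst case, no other efficient training method has a better guarantee.

### 1.3. Paper Structure and Novelties

Section 2 recalls the bound and fixes the model. Our contributions are the following.

- Section 3 shows that the bound is convex when $B\ge\beta$, and gives two learners attaining the factors above.
- Section 4 proves that both factors are optimal (Theorem 4). It also gives the example with target risks $0$ and $\frac12$ (Corollary 1), and the hardness of every finite $q$ (Corollary 2).
- Section 5 proves a PAC-Bayesian guarantee for every stationary point of the regularized empirical objective.

Our lower bound borrows three ideas. Encoding a satisfying assignment by an error-correcting code goes back to Kumar and Sivakumar [10], and Blanc et al. [11] use it to show that learning from few examples is hard. Hiding a good hypothesis from an optimization oracle appears in [12, 13]. Families that either all agree or are pairwise almost unrelated are modeled on Feige's multi-prover system [14]. The new ingredient is Lemma 6, which makes exact ERM run in polynomial time on a class containing the encoded assignment. Unlike in [11], the hardness persists for any number of examples.

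## 2. PAC-Bayesian Domain Adaptation

### 2.1. Notations and Setting

The source $\mathcal S$ and the target $\mathcal T$ are distributions on $X\times\{0,1\}$, with marginals $\mathcal S_X$ and $\mathcal T_X$. The set $\mathcal H$ of voters $h:X\to\{0,1\}$ is finite, except in Section 5. A randomized classifier is a map $f:X\to[0,1]$, and its risk on a domain $\mathcal D$ is $R_{\mathcal D}(f)=\mathbf E_{\mathcal D}|f(x)-y|$.

For a posterior $\rho$ on $\mathcal H$, let $p_\rho(x)=\mathbf E_{h\sim\rho}h(x)$. The Gibbs risk is $R_{\mathcal D}(G_\rho)=R_{\mathcal D}(p_\rho)$. The *disagreement* and the *joint error* of two posteriors are
$$
d_{\mathcal T}(\rho,\sigma)=\mathbf E_{\mathcal T}\big[p_\rho(1-p_\sigma)+p_\sigma(1-p_\rho)\big],\qquad
e_{\mathcal D}(\rho,\sigma)=\mathbf E_{\mathcal D}\big[\,|p_\rho-y|\,|p_\sigma-y|\,\big].
$$
We write $d_{\mathcal T}(\rho)$ and $e_{\mathcal D}(\rho)$ when $\sigma=\rho$, and $\|\cdot\|_{\mathcal D}$ for the norm of $L^2(\mathcal D_X)$. Expanding the definitions gives three identities, the first due to Lacasse et al. [15]:
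$$R_{\mathcal T}(G_\rho)=\tfrac12d_{\mathcal T}(\rho)+e_{\mathcal T}(\rho),\tag{1}$$
$$\|p_\rho-p_\sigma\|_{\mathcal T}^2=d_{\mathcal T}(\rho,\sigma)-\tfrac12d_{\mathcal T}(\rho)-\tfrac12d_{\mathcal T}(\sigma),\tag{2}$$
$$\|p_\rho-p_\sigma\|_{\mathcal D}^2=e_{\mathcal D}(\rho)+e_{\mathcal D}(\sigma)-2e_{\mathcal D}(\rho,\sigma).\tag{3}$$

### 2.2. The Bound and Its Best Possible Weight

Let $\beta_q(\mathcal T\|\mathcal S)$ be the $L^q(\mathcal S)$ norm of $d\mathcal T/d\mathcal S$. We recall the bound in the case $\mathcal T\ll\mathcal S$, where its term for the uncovered part of the target vanishes.

**Theorem 1** (Germain et al. [1, Theorem 5]). *If $\mathcal T\ll\mathcal S$ and $1<q\le\infty$, then for every $\rho$,*
$$R_{\mathcal T}(G_\rho)\ \le\ F^{(q)}(\rho):=\tfrac12d_{\mathcal T}(\rho)+\beta_q(\mathcal T\|\mathcal S)\,e_{\mathcal S}(\rho)^{1-1/q}.$$

DALC is derived from the case $q=\infty$. With a free weight $B$, this case reads
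$$F_B(\rho)=\tfrac12d_{\mathcal T}(\rho)+B\,e_{\mathcal S}(\rho),\qquad F_B^*=\min_\rho F_B(\rho).$$
We call $B$ *valid* if $R_{\mathcal T}(G_\rho)\le F_B(\rho)$ for all $\rho$. By Equation (1), this means
$$e_{\mathcal T}(\rho)\le B\,e_{\mathcal S}(\rho)\quad\text{for all }\rho.\tag{4}$$
The smallest valid weight, $\sup_\rho e_{\mathcal T}(\rho)/e_{\mathcal S}(\rho)$, is thus the best constant that could replace $\beta_\infty(\mathcal T\|\mathcal S)$.

**Definition 1.** Let $B\ge1$ be rational, and let $\beta\ge B$ be rational or infinite. A triple $(\mathcal S,\mathcal T,\mathcal H)$ is a *$(B,\beta)$-task* if $B$ is valid and $\mathcal T_X\le\beta\,\mathcal S_X$. The second condition is void when $\beta=\infty$. Throughout, $\lambda=B/\beta\in[0,1]$.

If $\mathcal T\le B\,\mathcal S$, as in Theorem 1 with $q=\infty$, then we have a $(B,B)$-task and $\lambda=1$.

### 2.3. Efficient Learners

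An *ERM oracle* receives rational weights $w(x)$ on finitely many inputs and returns a voter maximizing $\sum_xw(x)h(x)$. This is weighted ERM, with label $1$ where $w(x)>0$.

A learner knows $B$, $\beta$, an accuracy $\varepsilon$ and a bound on $\ln|\mathcal H|$. It samples from $\mathcal S$ and $\mathcal T_X$, and it calls the oracle. It is *efficient* if its running time is polynomial in $1/\varepsilon$, $\ln|\mathcal H|$ and the description length of inputs and voters. Voters and output classifiers must be computable in polynomial time, and posteriors are given as weighted lists.

**Definition 2.** Consider tasks indexed by $z\in\{0,1\}^\nu$, $\nu\ge1$, each equipped with an ERM oracle, and with $|X|$ and $\ln|\mathcal H|$ polynomial in $\nu$. A goal is *intractable* on these tasks if the following hold for algorithms that reach it with probability at least $\frac23$ for every $z$, even when they know $\mathcal S$ and $\mathcal T_X$ exactly.

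- (a) Every such algorithm makes at least $2^\nu/\mathrm{poly}(\nu)$ oracle calls in the worst case.
- (b) Unless $\mathrm{NP}=\mathrm{RP}$, none runs in polynomial time, even if its input includes the code of a polynomial-time program implementing the oracle.

## 3. Two Efficient Learning Algorithms

### 3.1. A Hidden Convexity

The joint error is convex in $\rho$ (see, *e.g.*, [16]), whereas the disagreement is concave. The density ratio lets us compare the two curvatures. Define
$$Q(\rho,\sigma)=\tfrac\lambda2d_{\mathcal T}(\rho,\sigma)+B\,e_{\mathcal S}(\rho,\sigma),\qquad J(\rho)=Q(\rho,\rho).$$
Note that $J\le F_B$, and that $J=\lambda F_\beta$ when $\beta$ is finite.

**Lemma 1.** *On a $(B,\beta)$-task, $2Q(\rho,\sigma)\le J(\rho)+J(\sigma)$ for all $\rho,\sigma$. Hence $J$ is convex.*

*Proof.* By Equations (2) and (3), and since $\lambda\mathcal T_X\le B\mathcal S_X$,
$$J(\rho)+J(\sigma)-2Q(\rho,\sigma)=B\|p_\rho-p_\sigma\|_{\mathcal S}^2-\lambda\|p_\rho-p_\sigma\|_{\mathcal T}^2\ \ge\ 0.$$
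The left-hand side is half the second derivative of $J$ along the segment from $\sigma$ to $\rho$. ∎

The empirical version of $J$ need not be convex. The method of Frank and Wolfe [17] applies nonetheless, as we check in Appendix B.

**Lemma 2.** *On a $(B,\beta)$-task, take source and target samples of size $O(B^2\varepsilon^{-2}\ln(2|\mathcal H|/\delta))$, with $\varepsilon,\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $\sigma$, each of*
$$B\,e_{\mathcal S},\qquad J,\qquad J+(1-\lambda)\,d_{\mathcal T}(\cdot,\sigma)$$
*can be efficiently minimized to within $\varepsilon$, using $O\big(\frac B\varepsilon\ln\frac{2B}\varepsilon\big)$ oracle calls.*

### 3.2. First Algorithm: A Sharpened Vote

The first learner computes an $\varepsilon$-minimizer $\sigma$ of $J$ and outputs
$$f_\sigma=\frac{p_\sigma^2+\lambda\,p_\sigma(1-p_\sigma)}{1-2(1-\lambda)\,p_\sigma(1-p_\sigma)}.$$
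For $\lambda=1$ this is the Gibbs classifier. For $\lambda=0$ it is the proportional-to-squares rule used by Meir et al. [18].

**Theorem 2.** *On a $(B,\beta)$-task, every $\sigma$ satisfies $R_{\mathcal T}(f_\sigma)\le\frac2{1+\lambda}J(\sigma)$. In particular, the first learner achieves*
$$R_{\mathcal T}(f_\sigma)\le\frac{2}{1+\lambda}\,F_B^*+2\varepsilon .$$

*Proof.* Write $p=p_\sigma(x)$. For both values of $y$,
$$|f_\sigma(x)-y|=\frac{(p-y)^2+\lambda p(1-p)}{1-2(1-\lambda)p(1-p)},$$
and the denominator is at least $\frac{1+\lambda}2$. Hence $R_{\mathcal T}(f_\sigma)\le\frac2{1+\lambda}\big[e_{\mathcal T}(\sigma)+\frac\lambda2d_{\mathcal T}(\sigma)\big]$. We conclude by Equation (4) and $J\le F_B$. ∎

### 3.3. Second Algorithm: One Round of Self-Training

The second learner first computes an $\varepsilon^2$-minimizer $\sigma$ of $B\,e_{\mathcal S}$. It then outputs an $\varepsilon$-minimizer $\hat\rho$ of $J+(1-\lambda)d_{\mathcal T}(\cdot,\sigma)$. The last term is the target risk under pseudo-labels drawn from $G_\sigma$. This is one step of the concave-convex procedure [19], applied only to the part of the disagreement that Lemma 1 cannot absorb.

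**Theorem 3.** *On a $(B,\beta)$-task, the second learner achieves*
$$R_{\mathcal T}(G_{\hat\rho})\le F_B(\hat\rho)\le\frac{3-\lambda}{1+\lambda}\,F_B^*+3\varepsilon .$$

*Proof.* Let $\rho^*$ minimize $F_B$. Set $u=Be_{\mathcal S}(\rho^*)\le F_B^*$, $v=Be_{\mathcal S}(\sigma)$ and $D=\|p_{\rho^*}-p_\sigma\|^2_{\mathcal T}\le1$. We bound $D$ in two ways.

**(i)** Equations (3) and (4) give $D\le e_{\mathcal T}(\rho^*)+e_{\mathcal T}(\sigma)\le u+v$.

**(ii)** Comparing $\sigma$ with $(1-\varepsilon)\sigma+\varepsilon\rho^*$ gives
$$v-\varepsilon^2\le(1-\varepsilon)v+\varepsilon u-\varepsilon(1-\varepsilon)B\|p_{\rho^*}-p_\sigma\|_{\mathcal S}^2 .$$
Thus $(1-\varepsilon)\lambda D\le u-v+\varepsilon$, and so $\lambda D\le u-v+2\varepsilon$.

Adding the two bounds yields $(1+\lambda)D\le2F_B^*+2\varepsilon$. By Equation (2), the second objective differs by a constant from $F_B(\rho)+(1-\lambda)\|p_\rho-p_\sigma\|_{\mathcal T}^2$. Therefore
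$$F_B(\hat\rho)\le F_B^*+(1-\lambda)D+\varepsilon\le\Big(1+\frac{2(1-\lambda)}{1+\lambda}\Big)F_B^*+3\varepsilon.\qquad∎$$

## 4. Matching Lower Bounds

We now state our main result. It applies as soon as $B<\beta$, however small the difference.

**Theorem 4.** *Let $1\le B<\beta\le\infty$. In each case below, there are $\varepsilon>0$ and a family of $(B,\beta)$-tasks on which the stated goal is intractable.*

1. *For $\kappa<\frac2{1+\lambda}$: find a randomized classifier $f$ with $R_{\mathcal T}(f)\le\kappa F_B^*+\varepsilon$.*
2. *For $\kappa<\frac{3-\lambda}{1+\lambda}$: find $\rho$ with $R_{\mathcal T}(G_\rho)\le\kappa F_B^*+\varepsilon$.*
3. *For $\kappa<2-\lambda$ and $\beta<\infty$: find $\rho$ with $F_B(\rho)\le\kappa F_B^*+\varepsilon$. In this case the two domains share a labeling function, $\mathcal T\ll\mathcal S$, and $\beta_\infty(\mathcal T\|\mathcal S)=\beta$.*

One construction gives all three cases. Each voter has one of $k$ colors. The source joint error rewards mixing the colors, while the target disagreement rewards voters that predict alike. Only one pattern of target predictions is available in every color, and it encodes a secret $z$. The other voters hide this pattern from the oracle.

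### 4.1. The Voters and the Domains

Fix powers of two $L\ge2$ and $k\ge8$, and let $\gamma=1/(kL^2)$. These are constants, and only $\nu$ grows. Let $C:\{0,1\}^\nu\to\mathbb Z_L^n$ be the code of Lemma 8 (Appendix A) for $L$ and $\gamma$.

**Words.** The set of *positions* is $I=[n]\times\mathbb Z_L^k$. Its size $N=nL^k$ is a multiple of $k$. A *word* is a map $u:I\to\mathbb Z_L$, and $\mathrm{agr}(u,u')$ is the fraction of positions where two words coincide. The *secret word* and the *base words* are
$$P_z(i,\omega)=C(z)_i,\qquad b_{j,s}(i,\omega)=\omega_j+s\quad(j\in[k],\ s\in\mathbb Z_L).$$
A *decoy of color $j$* is a word that differs from some $b_{j,s}$ in at most $N/k$ positions. A base word has agreement exactly $1/L$ with $P_z$, and with each base word of another color. So, for decoys $u,u'$ of different colors,
$$\big|\mathrm{agr}(u,P_z)-\tfrac1L\big|\le\tfrac1k,\qquad\mathrm{agr}(u,u')\le\tfrac1L+\tfrac2k<1.\tag{5}$$

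**Voters.** The input space consists of the *grid* $I\times\mathbb Z_L$ and of points $x_1,\dots,x_k,x_+,x_-$. The voter $h_{u,j}$, with word $u$ and color $j$, outputs $1$ on $x_j$ and on the points $(\iota,u(\iota))$, $\iota\in I$. It outputs $0$ elsewhere. The class $\mathcal H_z$ consists of the $k$ *planted voters* $h_{P_z,j}$, and of the *decoy voters* $h_{u,j}$ where $u$ is a decoy of color $j$. Both $|X|$ and $\ln|\mathcal H_z|$ are polynomial in $\nu$.

**Domains.** They have rational parameters $t\in[0,1]$, $c\ge0$ and $\zeta\in(0,1]$.

- The target spreads mass $\zeta$ uniformly on the grid, and puts mass $1-\zeta$ on $(x_-,0)$. A point $(\iota,P_z(\iota))$ has label $1$ with probability $t$. All other grid points have label $0$.
- The source spreads mass $\zeta/\beta$ uniformly on the grid, with label $0$. It puts mass $5\zeta/(LB)$ on each $(x_j,0)$, mass $c\zeta/(LB)$ on $(x_+,1)$, and the remaining mass on $(x_-,0)$.

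As $\beta>1$, a small enough $\zeta$, independent of $\nu$, makes the remaining mass positive and ensures $\mathcal T_X\le\beta\mathcal S_X$. Neither $\mathcal S$ nor $\mathcal T_X$ depends on $z$.

### 4.2. The Value of the Bound

Draw two voters independently from $\rho$. Let $A$ be the expected agreement of their words, and $\chi\ge1/k$ the probability that their colors coincide. Let $g$ be the expected agreement of one drawn word with $P_z$.

**Lemma 3.** *Every $\rho$ on $\mathcal H_z$ satisfies*
$$\tfrac12d_{\mathcal T}(\rho)=\tfrac\zeta L(1-A),\qquad e_{\mathcal T}(\rho)=\tfrac\zeta L(A-2tg+t),\qquad Be_{\mathcal S}(\rho)=\tfrac\zeta L(\lambda A+5\chi+c),\tag{6}$$
$$A\le g+\chi+\tfrac3k,\qquad g\ge\tfrac1L-\tfrac1k.\tag{7}$$
*The unique minimizer of $F_B$ is the uniform distribution $\rho_z$ on the planted voters, and $F_B^*=\frac\zeta L\big(\lambda+c+\frac5k\big)$.*

*Proof.* At each position, $\sum_sp_\rho(\iota,s)=1$. The averages over $\iota$ of $\sum_sp_\rho(\iota,s)^2$ and of $p_\rho(\iota,P_z(\iota))$ are $A$ and $g$. Also $\sum_jp_\rho(x_j)^2=\chi$ and $p_\rho(x_\pm)=0$. This gives (6).

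Let $\alpha$ be the mass of the planted voters. By (5), two voters have agreement at most $\frac1L+\frac2k$, unless both are planted or they have the same color. Using (5) for $g$ as well, we get
$$A\le\tfrac1L+\tfrac2k+(1-\tfrac1L)\alpha^2+\chi,\qquad g\ge\tfrac1L-\tfrac1k+(1-\tfrac1L)\alpha .$$
Since $\alpha^2\le\alpha$, these imply (7).

Finally, (6) gives
$$F_B(\rho)=\tfrac\zeta L\big[1-(1-\lambda)A+5\chi+c\big].\tag{8}$$
The posterior $\rho_z$ attains the extreme values $A=1$ and $\chi=1/k$. Any posterior that does so is uniform over the colors and uses a single word. By (5), this word is $P_z$. ∎

**Lemma 4.** *The weight $B$ is valid in each of these settings:*

| Setting | $L$ | $t$ | $c$ |
|---|---|---|---|
| I | $2$ | $1$ | $(1-\lambda)/2$ |
| II | $k$ | $(1-\lambda)/2$ | $(1-\lambda)/2$ |
| III | $k$ | $0$ | $1-\lambda$ |

*Proof.* By (4) and (6), we must show that $E:=(1-\lambda)A-2tg+t$ is at most $c+5\chi$. From (7) and $\chi\ge1/k$, we have $A\le g+4\chi$ and $g\ge\frac1L-\chi$.

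In Setting I, $E\le1-(1+\lambda)g+4(1-\lambda)\chi\le c+(5-3\lambda)\chi$.

In Setting II, $E=(1-\lambda)(A-g)+c\le c+4\chi$.

In Setting III, $E=(1-\lambda)A\le c$. ∎

### 4.3. Hiding the Secret from the Oracle

A *soft word* is a family $\mu=(\mu_\iota)_{\iota\in I}$ of distributions on $\mathbb Z_L$. We say that $\mu$ *reveals* $z$ if
$$\frac1N\sum_{\iota\in I}\mu_\iota\big(P_z(\iota)\big)\ \ge\ \frac1L+\gamma .$$

**Lemma 5.** *From a soft word $\mu$, one can compute in polynomial time a list of $\mathrm{poly}(\nu)$ strings containing every $z$ that $\mu$ reveals.*

*Proof.* Let $\bar\mu_i$ be the average of $\mu_{(i,\omega)}$ over $\omega$. For $\theta\in[0,1)$, let $r_\theta(i)$ be the least $s\in\{0,\dots,L-1\}$ with $\bar\mu_i(0)+\dots+\bar\mu_i(s)>\theta$. There are at most $nL$ distinct strings $r_\theta$. For uniform $\theta$, the symbol $r_\theta(i)$ has law $\bar\mu_i$. So if $\mu$ reveals $z$, some $r_\theta$ agrees with $C(z)$ on a fraction at least $\frac1L+\gamma$ of the coordinates. It suffices to list-decode all the $r_\theta$. ∎

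The next lemma is the main step. It says that a query on which a planted voter wins already contains the secret.

**Lemma 6.** *Given weights $w$ on $X$, and without knowing $z$, one can compute in polynomial time a best decoy voter and a list $\Lambda(w)$ of $\mathrm{poly}(\nu)$ strings with the following property. If a planted voter of $\mathcal H_z$ scores strictly higher than every decoy voter, then $z\in\Lambda(w)$.*

*Proof.* The score of $h_{u,j}$ is $w(x_j)+\sum_\iota w(\iota,u(\iota))$. To find a best decoy voter, start from each of the $kL$ base words, switch to the best symbol at the $N/k$ positions where this gains most, and keep the best result.

Subtracting a constant from $w(\iota,\cdot)$ shifts all scores equally. We may thus assume $\sum_sw(\iota,s)=0$ for every $\iota$. Let $M_\iota=\max_sw(\iota,s)\ge0$. Let $\Gamma$ consist of $N/k$ positions with the largest $M_\iota$, and let $M_*=\min_{\iota\in\Gamma}M_\iota$.

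For each color $j$, the sums $\sum_{\iota\notin\Gamma}w(\iota,b_{j,s}(\iota))$ add up to zero over $s$, so one of them is nonnegative. Taking this base word outside $\Gamma$ and the best symbols on $\Gamma$ gives a decoy of color $j$ whose score on the grid is at least $\sum_{\iota\in\Gamma}M_\iota$. Hence, if a planted voter beats every decoy voter,
$$\sum_{\iota\in I}w(\iota,P_z(\iota))>\sum_{\iota\in\Gamma}M_\iota.\tag{9}$$
If $M_*=0$, this is impossible, and we output the empty list.

Otherwise, set $\tilde w(\iota,s)=w(\iota,s)/\max\{M_\iota,M_*\}\le1$, and write $\tilde w_\iota=\tilde w(\iota,P_z(\iota))$. Inequality (9) gives
$$M_*\sum_{\iota\notin\Gamma}\tilde w_\iota\ >\ \sum_{\iota\in\Gamma}M_\iota(1-\tilde w_\iota)\ \ge\ M_*\sum_{\iota\in\Gamma}(1-\tilde w_\iota).$$
Therefore $\sum_{\iota\in I}\tilde w_\iota>N/k$.

The entries of $\tilde w(\iota,\cdot)$ are at most $1$ and sum to zero, so they are at least $1-L$. Thus
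$$\mu_\iota(s)=\frac1L+\frac{\tilde w(\iota,s)}{L^2}$$
is a soft word. It depends only on $w$, and it reveals $z$ because $\gamma=1/(kL^2)$. We take for $\Lambda(w)$ its list from Lemma 5. ∎

We equip $\mathcal H_z$ with the oracle that returns the decoy voter of Lemma 6, unless a planted voter is strictly better. In that case it returns a best planted voter.

**Lemma 7.** *On these tasks, producing a soft word that reveals $z$ is intractable.*

*Proof.* **(a)** Consider an algorithm making at most $\ell$ calls. Fix its random bits and its samples, whose law does not depend on $z$. Run it for at most $\ell$ calls, answering each by the best decoy voter. Collect the lists $\Lambda(w)$ of its queries and, if it produces an output, the list given by Lemma 5. Together they contain at most $(\ell+1)\,\mathrm{poly}(\nu)$ strings.

For any other $z$, the run with the true oracle is the same, and it does not reveal $z$. Averaging over a uniform $z$ gives $(\ell+1)\,\mathrm{poly}(\nu)\ge\frac23\,2^\nu$.

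**(b)** Let $\varphi$ be a formula on $\nu$ variables with exactly one satisfying assignment $z$. Consider the program that computes $\Lambda(w)$ and evaluates $\varphi$ on its members. If it finds $z$, it compares the planted voters with the best decoy voter. Otherwise it returns that decoy voter. By Lemma 6, this program implements the oracle for $\mathcal H_z$ in polynomial time, and it can be written from $\varphi$ alone.

Run a supposed polynomial-time algorithm with this program, list-decode its output, and test the candidates on $\varphi$. This finds $z$ with probability at least $\frac23$. With a polynomial time-out, the procedure can be run on any formula, and it never accepts an unsatisfiable one. Lemma 9 then gives $\mathrm{NP}=\mathrm{RP}$. ∎

### 4.4. Proof of Theorem 4

We associate a soft word with each output, and show that the output is poor unless this word reveals $z$.

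**Case 1.** Use Setting I. To a classifier $f$, associate $\mu_\iota(s)=\frac12\big[1+f(\iota,s)-f(\iota,1-s)\big]$. The grid contributes exactly $\zeta\big[1-\frac1N\sum_\iota\mu_\iota(P_z(\iota))\big]$ to $R_{\mathcal T}(f)$. If $\mu$ does not reveal $z$, then
$$R_{\mathcal T}(f)>\tfrac\zeta2(1-2\gamma),\qquad\text{whereas}\qquad F_B^*=\tfrac\zeta2\Big(\tfrac{1+\lambda}2+\tfrac5k\Big).\tag{10}$$

**Case 2.** Use Setting II. To a posterior $\rho$, associate $\mu_\iota(s)=p_\rho(\iota,s)$. If $\mu$ does not reveal $z$, then $g<\frac1L+\gamma\le\frac2k$. By (1) and (6),
$$R_{\mathcal T}(G_\rho)=\tfrac\zeta L(1+t-2tg)\ge\tfrac\zeta L\Big(\tfrac{3-\lambda}2-\tfrac2k\Big),\qquad\text{whereas}\qquad F_B^*=\tfrac\zeta L\Big(\tfrac{1+\lambda}2+\tfrac5k\Big).$$

**Case 3.** Use Setting III and the soft word of Case 2. Both domains are labeled by the indicator of $x_+$, and $\beta_\infty(\mathcal T\|\mathcal S)=\beta$. If $z$ is not revealed, (7) gives $A\le\chi+\frac5k$. By (8),
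$$F_B(\rho)\ge\tfrac\zeta L\Big(2-\lambda-\tfrac5k\Big),\qquad\text{whereas}\qquad F_B^*=\tfrac\zeta L\Big(1+\tfrac5k\Big).$$

As $k\to\infty$, the three ratios tend to $\frac2{1+\lambda}$, $\frac{3-\lambda}{1+\lambda}$ and $2-\lambda$. Fix $k$ so that the relevant ratio exceeds $\kappa$, and then fix $\zeta$. The gap between the lower bound and $\kappa F_B^*$ is a positive constant independent of $\nu$. For any smaller $\varepsilon$, reaching the goal reveals $z$, which is intractable by Lemma 7. ∎

### 4.5. Consequences for the Original Bound

Theorem 4 compares risks with the value of the bound. Measured by the actual risks, the gap can be as large as that between perfect prediction and guessing.

**Corollary 1.** *Let $\lambda\in(0,1)$ be rational and $\varepsilon\in(0,\frac12)$. For all large enough $B$, and $\beta=B/\lambda$, there are $(B,\beta)$-tasks with $\mathcal T\ll\mathcal S$, $\beta_\infty(\mathcal T\|\mathcal S)=2\beta$ and $F_B^*<\frac12$, on which:*

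1. *every minimizer of the original bound $F^{(\infty)}$ has target Gibbs risk $\frac12$;*
2. *the minimizer of $F_B$ has target Gibbs risk $0$, and with $\mathrm{poly}(\nu)$ examples, its empirical minimizers have target Gibbs risk at most $\varepsilon$ with high probability;*
3. *finding any classifier with target risk at most $\frac12-\varepsilon$ is intractable.*

*Proof.* Use Setting I with $k>\max\{8/\varepsilon,\,10/(1-\lambda)\}$ and $B\ge3k$. Then $\zeta=1$ is admissible, because $\frac1\beta+\frac{5k+c}{2B}\le1$. Replace the source labels on the grid by fair coins. Since $p_\rho(\iota,0)+p_\rho(\iota,1)=1$, this leaves $e_{\mathcal S}$ unchanged, and it makes $\beta_\infty(\mathcal T\|\mathcal S)=2\beta$. Equation (10) gives $F_B^*<\frac12$ and, with Lemma 7, the third claim.

By (6), $F^{(\infty)}=\frac12\big[1+A+\frac2\lambda(5\chi+c)\big]$. We have $A\ge\frac12$, with equality only if $p_\rho=\frac12$ on the grid. The uniform distribution on the voters $h_{b_{j,s},j}$ attains both $A=\frac12$ and $\chi=\frac1k$. The first claim follows.

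For the second claim, $R_{\mathcal T}(G_\rho)=1-g$ vanishes at $\rho_z$. By (8) and (7),
$$F_B(\rho)-F_B^*\ \ge\ \tfrac{1-\lambda}2\big(1-A+\chi-\tfrac1k\big)\ \ge\ \tfrac{1-\lambda}2\big(R_{\mathcal T}(G_\rho)-\tfrac4k\big).$$
By the uniform convergence argument of Appendix B, $\mathrm{poly}(\nu)$ examples make the left-hand side at most $(1-\lambda)\varepsilon/4$ for every empirical minimizer. ∎

Germain et al. choose $q=\infty$ for its algorithmic convenience. Lemma 2 with $\lambda=1$ shows that this case is tractable, and the next result shows that no other case is.

**Corollary 2.** *For each $1<q<\infty$, there are $\varepsilon>0$ and tasks on which minimizing $F^{(q)}$ to within $\varepsilon$ is intractable. In these tasks the domains share a labeling function, $\mathcal T\ll\mathcal S$, and $\beta_\infty(\mathcal T\|\mathcal S)$ is a constant.*

*Proof.* Choose a rational $s_0\in(0,1)$ so small that
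$$B_0:=(1-\tfrac1q)(1-s_0)^{1/q-1}s_0^{-1/q}\ge1.$$
Use the construction with $L=2$, $k=32$, $t=0$, $B=\lceil B_0\rceil$ and $\beta=4B$. Take $c=2Bs_0/\zeta$, so that $x_+$ has source mass $s_0$.

As $\zeta\to0$, we have $\beta_q(\mathcal T\|\mathcal S)\to(1-s_0)^{1/q-1}$, and $e_{\mathcal S}(\rho)\to s_0$ uniformly in $\rho$ and $\nu$. So the derivative of $e\mapsto\beta_q(\mathcal T\|\mathcal S)\,e^{1-1/q}$ tends to $B_0\in(B/2,B]$, uniformly on the range of $e_{\mathcal S}$. Fix a small $\zeta$ for which it lies in $[B/2,2B]$.

By (6) and the mean value theorem, for some $\theta\in[\frac12,2]$,
$$F^{(q)}(\rho)-F^{(q)}(\rho_z)=\tfrac\zeta2\Big[(1-\tfrac\theta4)(1-A)+5\theta(\chi-\tfrac1k)\Big]\ \ge\ \tfrac\zeta4\big(1-A+\chi-\tfrac1k\big).$$
By (7), this is at least $\frac\zeta4(1-g-\frac4k)$. It exceeds $\varepsilon=\zeta/16$ unless $p_\rho$ reveals $z$, and Lemma 7 applies. ∎

### 4.6. Scope of the Lower Bounds

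*On the size of the class.* Our classes are built for the purpose and are exponentially large. Superpolynomial size is unavoidable. If $\sigma$ is the empirical distribution of $r$ draws from $\rho^*$, then
$$\mathbf E\,\|p_{\rho^*}-p_\sigma\|_{\mathcal T}^2=\frac{d_{\mathcal T}(\rho^*)}{2r}\le\frac{F_B^*}{r}.$$
Running the second step of Section 3.3 with $\lambda=0$ from all $|\mathcal H|^r$ such $\sigma$, and keeping the best result, therefore gives the factor $1+1/r$.

*On the covariate shift.* The threshold is the ratio of the marginal densities, which equals $\beta_\infty(\mathcal T\|\mathcal S)$ under covariate shift. Cases 1 and 2 of Theorem 4 use a shift of the labels. Under covariate shift, we prove hardness only for minimizing the bound, and we do not claim that the factor $2-\lambda$ is optimal.

## 5. PAC-Bayesian Generalization Guarantees

In practice, one adds a Kullback-Leibler term to the empirical objective, as in [1, Theorem 8], and runs a local method. We show that, over unrestricted posteriors, every stationary point has the guarantee of Theorem 2, up to the usual PAC-Bayesian terms.

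Let $\mathcal H$ be any measurable set of voters, let $\pi$ be a prior, and write $K_\rho=\mathrm{KL}(\rho\|\pi)$. Let $\widehat Q$ and $\widehat J$ be computed on independent samples of $m_s$ source and $m_t$ target examples. For $\varepsilon\in(0,\frac13)$, consider the objective
$$\widehat J(\rho)+6\tau K_\rho,\qquad\text{where}\quad\tau=\frac1\varepsilon\max\Big\{\frac B{m_s},\frac\lambda{2m_t}\Big\}.$$
A posterior $\sigma$ with $K_\sigma<\infty$ is *stationary* if the one-sided derivative of this objective at $\sigma$ is nonnegative toward every $\rho$ with $K_\rho<\infty$. Every local minimum is stationary.

**Theorem 5.** *On a $(B,\beta)$-task, with probability at least $1-\delta$, every stationary $\sigma$ and every $\rho$ satisfy*
$$R_{\mathcal T}(f_\sigma)\ \le\ \frac2{1+\lambda}\cdot\frac{(1+\varepsilon)F_B(\rho)+4\tau\big(2K_\rho+\ln\frac2\delta\big)}{1-3\varepsilon}.$$

*Proof.* We start with the exponential moment method of Catoni [20]. For fixed voters $h,h'$, the variable $\widehat Q(h,h')/(\varepsilon\tau)$ is a sum of independent $[0,1]$-valued variables. Such a sum $Z$ satisfies $\mathbf Ee^{aZ}\le e^{(e^a-1)\mathbf EZ}\le e^{(a+a^2)\mathbf EZ}$ for $|a|\le1$. Taking $a=\pm\varepsilon$ gives
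$$\mathbf E\exp\Big(\frac{\pm(\widehat Q-Q)(h,h')-\varepsilon Q(h,h')}\tau\Big)\le1 .$$
Integrate over $\pi\otimes\pi$, then apply Markov's inequality and Lemma 10 for each sign. With probability at least $1-\delta$, for all $\rho$ and $\sigma$,
$$\big|\widehat Q(\rho,\sigma)-Q(\rho,\sigma)\big|\le\varepsilon Q(\rho,\sigma)+\tau\big(K_\rho+K_\sigma+\ln\tfrac2\delta\big).\tag{11}$$

Let $\sigma$ be stationary and $K_\rho<\infty$. By convexity, the derivative of the KL-divergence toward $\rho$ is at most $K_\rho-K_\sigma$. Hence
$$2\widehat J(\sigma)+6\tau K_\sigma\le2\widehat Q(\rho,\sigma)+6\tau K_\rho .$$
Applying (11) to both sides, and Lemma 1 to the right-hand side, gives
$$2(1-\varepsilon)J(\sigma)+2\tau K_\sigma-2\tau\ln\tfrac2\delta\ \le\ (1+\varepsilon)\big(J(\sigma)+J(\rho)\big)+2\tau K_\sigma+8\tau K_\rho+2\tau\ln\tfrac2\delta .$$
The terms in $K_\sigma$ cancel, so $(1-3\varepsilon)J(\sigma)\le(1+\varepsilon)J(\rho)+4\tau(2K_\rho+\ln\frac2\delta)$. We conclude by Theorem 2 and $J\le F_B$. ∎

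When $\lambda=1$, the classifier $f_\sigma$ is the Gibbs classifier and the factor $\frac2{1+\lambda}$ disappears. When $\lambda<1$, no efficient method can remove it. Indeed, on the tasks of Theorem 4, a uniform prior has $K_\rho\le\mathrm{poly}(\nu)$, so polynomially many examples make the complexity term negligible.

## 6. Conclusion and Future Work

In the bound of Germain et al., the density ratio transfers the joint error from the source to the target, and it also offsets the concavity of the disagreement. A smaller weight can do the first job without doing the second. The resulting bound can have a much better minimizer, but efficient learners approach its value only within the factors $2\beta/(\beta+B)$ and $(3\beta-B)/(\beta+B)$, and both factors are exact.

We leave two questions open. The first is the optimal factor under covariate shift. The second concerns the Gaussian posteriors used by DALC. They are not closed under mixtures, so our positive results do not cover them, and it would be useful to know on which domains an analogue of Theorem 5 holds.

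## Appendix A. Some Tools

**Lemma 8** (List decoding; Guruswami and Sudan [21]). *Fix a prime power $L$ and $\gamma>0$. There are polynomial-time computable maps $C:\{0,1\}^\nu\to\{0,\dots,L-1\}^n$, with $n=\mathrm{poly}(\nu)$, and a polynomial-time algorithm with the following property. Given a string $r$, it lists all $z$ such that $C(z)$ and $r$ agree in at least $(\frac1L+\gamma)n$ coordinates.*

Reed-Solomon codes concatenated with Hadamard codes have this property.

**Lemma 9** (Valiant and Vazirani [22]). *Suppose that a randomized polynomial-time algorithm rejects every unsatisfiable formula, and accepts with probability at least $\frac12$ every formula having exactly one satisfying assignment. Then $\mathrm{NP}=\mathrm{RP}$.*

**Lemma 10** (Change of measure; see [20]). *For distributions $\rho,\pi$ and a bounded measurable $\phi$, we have $\mathbf E_\rho\phi\le\mathrm{KL}(\rho\|\pi)+\ln\mathbf E_\pi e^\phi$.*

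## Appendix B. Proof of Lemma 2

Each objective has the form $V(\rho,\rho)$, where $V(\rho,\rho')$ is respectively
$$Be_{\mathcal S}(\rho,\rho'),\qquad Q(\rho,\rho'),\qquad Q(\rho,\rho')+\tfrac{1-\lambda}2\big[d_{\mathcal T}(\rho,\sigma)+d_{\mathcal T}(\rho',\sigma)\big].$$
In all three cases $V$ is symmetric, affine in each argument, and takes values in $[0,B+1]$. By Equation (3) and Lemma 1, it satisfies $2V(\rho,\rho')\le V(\rho,\rho)+V(\rho',\rho')$.

By Hoeffding's inequality and a union bound over pairs of voters, the stated sample size estimates every $d_{\mathcal T}(h,h')$ and $e_{\mathcal S}(h,h')$ to within $\varepsilon/(8(B+1))$, with probability at least $1-\delta$. By averaging, the empirical version $\widehat V$ is then within $\varepsilon/8$ of $V$, for all $\rho,\rho',\sigma$.

Let $s=\varepsilon/(4(B+1))$, and let $\rho_0$ be a point mass on any voter returned by the oracle. Iterate
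$$h_i\in\arg\min_h\widehat V(\rho_i,h),\qquad\rho_{i+1}=(1-s)\rho_i+s\,\delta_{h_i}.$$
The quantity $\widehat V(\rho_i,h)$ is affine in the predictions of $h$ on the samples, so each step takes one oracle call.

Let $\rho^\circ$ minimize the objective, and set $\Delta_i=V(\rho_i,\rho_i)-V(\rho^\circ,\rho^\circ)$. We have
$$2V(\rho_i,h_i)\le2V(\rho_i,\rho^\circ)+\tfrac\varepsilon2\le V(\rho_i,\rho_i)+V(\rho^\circ,\rho^\circ)+\tfrac\varepsilon2 .$$
Expanding $V(\rho_{i+1},\rho_{i+1})$ then gives
$$\Delta_{i+1}\le(1-s)\Delta_i+\tfrac{s\varepsilon}2+s^2(B+1)=(1-s)\Delta_i+\tfrac34s\varepsilon .$$
Hence $\Delta_i\le(B+1)e^{-si}+\frac34\varepsilon$, which is at most $\varepsilon$ once $i\ge s^{-1}\ln s^{-1}$. ∎
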